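\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\S{\mathbb S}
\def\<{\langle}\def\>{\rangle}\def\eps{\varepsilon}
\def\NN{{\sf NN}}\def\NT{{\sf NT}}\def\op{{\rm op}}
\def\cW{\mathcal W}\def\cE{\mathcal E}\def\cH{\mathcal H}\def\cL{\mathcal L}
\def\D{{\sf D}}\def\tO{\tilde O}

\begin{document}

\title{Quadratic Overparametrization in Lazy Training:\\
Sharp Limits of the Neural Tangent Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wide neural networks are often analyzed through their neural tangent (NT) linearization. For $n$ samples in $d$ dimensions, Montanari and Zhong showed that the two-layer NT model with $N$ neurons behaves like its infinite-width limit once $Nd\gg n$, up to logarithms. Transferring this description to the network trained by gradient flow required a width at least quadratic in $n$, and they suggested that their condition is an artifact of the proof.

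We show that the quadratic dependence cannot be removed in general. For Gaussian covariates, unit-norm initial weights, and activations such as softplus or GELU, the critical width is $n^2/d^3$ up to logarithms. Above it, the trained network agrees with the NT interpolator for all labels of bounded mean square. Just below it, the network learns the norm of its input with vanishing test error, while the NT model does no better than the zero predictor. For covariates on the sphere and the worst smooth activation, the critical width is $n^2/d^2$. The cause is an instability of the norms of the neurons, which operates while the tangent kernel stays uniformly invertible.
\end{abstract}

\section{Introduction}

The neural tangent approach to generalization has two steps. The trained network is first replaced by its linearization at the initial weights, and the resulting linear model is then analyzed. Montanari and Zhong \cite{MZ} carried out the second step for two-layer networks as soon as the number of parameters exceeds the sample size by a polylogarithmic factor. The present paper concerns the first step.

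We consider the network and the symmetric initialization of \cite[Section 5]{MZ}:
\begin{equation}\label{eq:net}
f(x)=\frac{\alpha}{\sqrt N}\sum_{p=1}^N\big[\sigma(\<w_p^+,x\>)-\sigma(\<w_p^-,x\>)\big],\qquad w_p^\pm(0)=w_p\sim_{\rm iid}{\rm Unif}(\S^{d-1}).
\end{equation}
The standard scale is $\alpha=1$. The weights follow gradient flow on the square loss of the data $(x_i,y_i)_{i\le n}$, and $f_\NN$ denotes the limit as $t\to\infty$. We compare it with $f_\NT$, the interpolator of the form $\sum_p\<a_p,x\>\sigma'(\<w_p,x\>)$ with smallest $\sum_p\|a_p\|^2$. The link between the two in \cite{MZ} is the estimate
\begin{equation}\label{eq:old}
\|f_\NN-f_\NT\|_{L^2}\le C\Big\{\frac1\alpha\sqrt{\frac{n^2}{Nd}}+\frac1{\alpha^2}\sqrt{\frac{n^5}{Nd^4}}\Big\},
\end{equation}
valid for $\alpha^2Nd\ge Cn^2$. It was proved for Gaussian covariates by Bartlett, Montanari and Rakhlin \cite[Theorem 5.4]{BMR} and adapted to the sphere in \cite{MZ}. Both versions assume bounded $\sigma''$, subgaussian labels, and nonzero low-order Hermite coefficients of $\sigma$. For $\alpha=1$ there is a wide gap between \eqref{eq:old} and the condition $Nd\gg n$, and the remarks in \cite[Section 5]{MZ} attribute the stronger requirement to the proof. This raises two questions.
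\begin{enumerate}
\item[{\sf Q1.}] Is the NT approximation valid for $Nd\gg n$, or at least for some width subquadratic in $n$?
\item[{\sf Q2.}] If not, what is the right condition, and what does the network do when it fails?
\end{enumerate}
Our answers are as follows. In this summary $\alpha=1$ and $n=d^\kappa$, with $\kappa>9$ not an integer.
\begin{description}
\item[Gaussian covariates.] Let the labels be $y_i=\sqrt2(\|x_i\|-\sqrt d)$. The approximation breaks down at a width $N_\star\asymp n^2/(d^3\log^2d)$, which we determine up to a constant factor. In a polynomial window below $N_\star/\log^2d$, the test error of the network tends to zero, whereas that of the NT model is at least $1-o(1)$. The example can be chosen to satisfy all the assumptions of \cite{BMR} on the activation, the data and the initialization.
\item[Spherical covariates.] The same happens at $N_\star\asymp n^2/(d^2\log^2d)$, for a constant target and a suitable fixed activation. This activation satisfies the assumptions of the kernel and test error theorems of \cite{MZ}, but its second Hermite coefficient is zero.
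\item[Matching upper bounds.] For arbitrary labels of bounded mean square, the approximation holds once $N\gg(n^2/d^2)\log d$, with no condition on the Hermite coefficients. In the Gaussian setting above, $N\gg(n^2/d^3)\log d$ is enough. In particular, the term of order $n^5$ in \eqref{eq:old} is unnecessary.
\end{description}
A subquadratic version of \eqref{eq:old} on the sphere would therefore have to use both the exact normalization of the covariates and the Hermite condition. We prove no lower bound when both are in force.

Section~\ref{sec:ex} introduces the examples, Section~\ref{sec:main} states the results, and Section~\ref{sec:rel} discusses earlier work. After some background in Section~\ref{sec:pre}, the proofs occupy Sections~\ref{sec:kernel} to~\ref{sec:inst}. The appendix verifies our assumptions for specific activations.

\section{Two examples}\label{sec:ex}

Write $x=\rho\,\xi$ with $\xi$ uniform on the sphere of radius $\sqrt d$. Thus $\rho=1$ for spherical covariates, and $\rho=\|x\|/\sqrt d$ is independent of $\xi$ for Gaussian ones. Let $z=\xi_1$ and $G\sim{\sf N}(0,1)$, and define
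\[
s_j=\E\,\sigma^{(j)}(G),\qquad \cW_j=s_j(2s_{j+2}+s_{j+4})-s_{j+2}^2,\qquad
\phi_j(\rho)=\E_z\big[(\rho z)^j\sigma^{(j)}(\rho z)\big].
\]
Up to the factor $\sqrt{j!}$, $s_j$ is the Hermite coefficient $\mu_j(\sigma)$. We regard $\phi_j$ as a radial function of $x$.

If $u$ is radial, then $\E[u(x)\sigma(\<w,x\>)]$ depends only on $\|w\|$. Its first two derivatives at $\|w\|=1$ are $\<u,\phi_1\>_{L^2}$ and $\<u,\phi_2\>_{L^2}$. In particular,
\begin{equation}\label{eq:blind}
\E\big[u(x)\,\sigma'(\<w,x\>)\,x\big]=\<u,\phi_1\>_{L^2}\,w\qquad\text{for }\|w\|=1 .
\end{equation}
So the NT model sees only one radial function, namely $\phi_1$. In both examples there is a radial $\psi$ with $\|\psi\|_{L^2}=1$, close to the target $f_*$, which the network sees at second order only:
\begin{equation}\label{eq:psi}
\phi_2=c_d\phi_1+\chi\psi,\qquad c_d=O(1),\qquad \<\psi,\phi_1\>_{L^2}=O(1/n),\qquad \|\psi-f_*\|_{L^4}=O(d^{-1/2}).
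\end{equation}

\subsection{Gaussian covariates: learning the norm}

Suppose that $s_2\cW_2\ne0$, and let $c_d\phi_1$ be the projection of $\phi_2$ onto $\phi_1$. Gaussian integration by parts gives, as $d\to\infty$,
\[
\phi_1(1)\to s_2,\qquad \phi_1'(1)\to2s_2+s_4,\qquad\phi_2(1)\to s_2+s_4,\qquad\phi_2'(1)\to2s_2+5s_4+s_6 .
\]
We have $\E\rho=1+O(1/d)$ and $2d\,\E(\rho-1)^2=1+O(1/d)$. A Taylor expansion at $\rho=1$ yields $c_d=\phi_2(1)/\phi_1(1)+O(1/d)$, and then $\phi_2-c_d\phi_1=(\phi_2'(1)-c_d\phi_1'(1))(\rho-1)+O(1/d)$ in $L^4$. Hence \eqref{eq:psi} holds with
\[
f_*(x)=\sqrt2\,(\|x\|-\sqrt d),\qquad \chi=\frac{\cW_2/s_2+o(1)}{\sqrt{2d}} .
\]
By \eqref{eq:blind}, $\psi$ is exactly orthogonal to every NT function, at every width.

\subsection{Spherical covariates: learning a constant}

Here $\phi_1$ and $\phi_2$ are numbers. Suppose that $\phi_1=O(1/n)$, which forces $s_2=0$, and that $s_4\neq0$. Then \eqref{eq:psi} holds with $\psi=f_*=1$, $c_d=0$ and $\chi=s_4+o(1)$.

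\subsection{The mechanism}

The following picture is only meant as a guide to the proof. A residual close to $\psi$ creates a potential proportional to $\pm\chi(\|w\|-1)^2$, so the unit sphere repels half of the neurons. Measure time so that the linearized residual is $e^{-tK_N}y$, with $K_N$ the empirical NT kernel. The repulsion rate is then $\Gamma=|\chi|n/(2\alpha d\sqrt N)$. Meanwhile, the self-induced regularization $v(\sigma)$ found in \cite{MZ} lets the network memorize the labels in time $1/v(\sigma)$. Memorization moves the weights, and a fraction $d^{-1/2}$ of this motion is radial. The radial part is amplified by $e^{\Gamma/v(\sigma)}$, so it takes over when $\Gamma>\frac12v(\sigma)\log d$.

\section{Main results}\label{sec:main}

\subsection{Notations}

The space $L^2$ refers to the law of $x$. The matrix $X$ has rows $x_i$, and $g(X)=(g(x_i))_{i\le n}$. We write $L=\log d$. Limits are taken as $d\to\infty$, and `with high probability' (w.h.p.) means with probability tending to one. The positive constants $c,C$ do not depend on $d$ or $\alpha$, and their values may vary.

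\subsection{Definitions and assumptions}

\begin{ass}\label{ass:1}
The covariates are i.i.d., either ${\sf N}(0,I_d)$ or uniform on the sphere of radius $\sqrt d$. We have $n=\lfloor d^\kappa\rfloor$ for a non-integer $\kappa>9$, and $nd^6\le N\le d^C$. The activation is smooth and not affine, and each of its derivatives of order at least one is bounded.
\end{ass}

For $\alpha=1$, the inequality $N\ge nd^6$ is implied by the other conditions of the theorems below. Let $\ell=\lfloor\kappa\rfloor$ and, as in \cite{MZ}, let $v(\sigma)=\sum_{k\ge\ell}\mu_k(\sigma')^2$. This is positive because $\sigma'$ is not a polynomial.

\begin{ass}\label{ass:2}
One of the following holds.
\begin{enumerate}
\item[{\sf (G)}] The covariates are Gaussian, $s_2\cW_2\ne0$, and either $\cW_1\neq0$ or $\sigma''$ is even. We set
\[
f_*(x)=\sqrt2(\|x\|-\sqrt d),\qquad N_\star=\frac{\cW_2^2}{2s_2^2\,v(\sigma)^2}\cdot\frac{n^2}{d^3\log^2d}.
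\]
\item[{\sf (S)}] The covariates are spherical, $s_1s_4\ne0$, and $\E[z\sigma'(z)]=O(1/n)$. We set
\[
f_*(x)=1,\qquad N_\star=\frac{s_4^2}{v(\sigma)^2}\cdot\frac{n^2}{d^2\log^2d}.
\]
\end{enumerate}
\end{ass}

Appendix~\ref{app} shows that {\sf (G)} holds for softplus and GELU. It also holds for a smoothed ReLU with generic offset, all of whose Hermite coefficients are nonzero. Any activation allowed by Assumption~\ref{ass:1} can be modified on $[-1,1]$, in a way that depends on $\ell$ but not on $d$, so as to satisfy {\sf (S)}.

\subsection{A lower bound on the width}

Let $R_\NN=\|f_\NN-f_*\|_{L^2}^2$ and $R_\NT=\|f_\NT-f_*\|^2_{L^2}$. The zero predictor has test error $1+o(1)$.

\begin{thm}\label{thm:lower}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, let $y_i=f_*(x_i)$, and put $\tau=\alpha\sqrt{N/N_\star}$. There are constants $c_0,C>0$ such that, if $\tau\ge d^{-c_0}$, then w.h.p.\ gradient flow converges to an interpolator, $R_\NT\ge1-o(1)$, and the following hold.
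\begin{enumerate}
\item[(a)] If $\tau\le1$, then
\[
\|f_\NN-f_\NT\|_{L^2}\ge1-\tau-o(1),\qquad R_\NN\le C\tau\log d+o(1).
\]
\item[(b)] If $\tau\ge C$, then $\|f_\NN-f_\NT\|_{L^2}=o(1)$.
\end{enumerate}
\end{thm}

Taking $\kappa$ large and $N=\lfloor N_\star/\log^3d\rfloor$ answers {\sf Q1}.

\begin{cor}
Let $\alpha=1$, let the covariates be Gaussian, and let $\sigma$ be softplus, GELU, or a smoothed ReLU with generic offset. For all $\eps,A>0$ there are $n,N$, polynomial in $d$ and with $N\ge n^{2-\eps}d^A$, such that $R_\NN=o(1)$ and $R_\NT\ge1-o(1)$ w.h.p.
\end{cor}

\begin{remark}
The target in {\sf (G)} is Lipschitz with mean $o(1)$, so the labels are subgaussian. Training in case (a) is also lazy by the usual standards. By Proposition~\ref{prop:exp} and its proof, the smallest eigenvalue of the tangent kernel stays above a constant at all times, and all but $d^6$ neurons move by less than $1/d$.
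\end{remark}

\subsection{Matching upper bounds}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass:1} hold and fix $B>0$. In each of the two cases below, w.h.p.\ and simultaneously for all $y$ with $\|y\|\le B\sqrt n$, gradient flow converges to an interpolator and the stated bound holds.
\begin{enumerate}
\item[(a)] If $\alpha^2N\ge Cn^2/d^2$, then
$\displaystyle\|f_\NN-f_\NT\|_{L^2}\le\frac C\alpha\sqrt{\frac{n^2\log d}{Nd^2}}$.
\item[(b)] If {\sf (G)} holds and $\alpha^2N\ge n^2/d^3$, then
$\displaystyle\|f_\NN-f_\NT\|_{L^2}\le\frac C\alpha\sqrt{\frac{n^2\log d}{Nd^3}}+\frac1{\sqrt d}$.
\end{enumerate}
\end{thm}

In both models, the sufficient width in Theorem~\ref{thm:upper} is within a factor $O(\log^3d)$ of $N_\star$.

\section{Related work}\label{sec:rel}

The NT description of training originates in \cite{JGH}, and the role of the scale $\alpha$ was identified in \cite{COB}. Many papers bound the width that guarantees convergence to an interpolator, among them \cite{DZPS,OS,Raz}. Convergence is a weaker property than the one asked for in {\sf Q1}, and it holds in our examples. For agreement of the interpolators on test data in this model, the best published bound we know is \eqref{eq:old}. Theorem~\ref{thm:upper}(a) follows the scheme of \cite{COB,OS,BMR} with sharper estimates.

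The closest lower bound is due to Boix-Adser\`a and Littwin \cite{BL}. They determine the scale needed to follow the linearization up to a given time, over all models with Lipschitz Jacobian. Their extremal example is a quadratic function of one parameter, and it does not constrain the width of a randomly initialized network on random data.

Networks are known to outperform their tangent models in other regimes \cite{GMMM,DLS,Ba}. In particular, \cite{BaiLee,NBL} exploit the quadratic term in the Taylor expansion of the network, and \cite{NBL} uses directions in weight space to which the linear term is insensitive. These works change the scaling, the step size or the objective. We run unmodified gradient flow to convergence, at a width that exceeds $n$ by a polynomial factor.

The pair of expanding and contracting radial modes in Section~\ref{sec:inst} behaves like the diagonal linear network of \cite{Wood}. Amplification of a motion that cancels in the linearized predictor also appears in \cite{MF}, in a study of the width needed to track the mean-field limit. Our harmonic analysis rests on \cite{MZ}. Lemma~\ref{lem:mom} uses the iteration familiar from higher-order concentration \cite{AW,BGS}, and Lemma~\ref{lem:few} combines the perceptron bound \cite{Nov} with sample compression \cite{LW}.

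\section{Technical background}\label{sec:pre}

\paragraph{Test functionals.}
To treat training and test points together, let $\cH=\R^n\oplus L^2$. For $\nu=(a,u)\in\cH$ define
\[
\nu(g)=\<a,g(X)\>+\sqrt n\,\<u,g\>_{L^2},\qquad|\nu|^2=\|a\|^2+\|u\|_{L^2}^2,\qquad V_\nu(w)=\nu\big(\sigma(\<w,\cdot\>)\big).
\]
We identify $a$ with $(a,0)$. With $w$ uniform on $\S^{d-1}$, put
\[
\|\nu\|_K^2=d^{-1}\E_w\|\nabla V_\nu(w)\|^2,\qquad\|\nu\|_*^2=\|\nu\|_K^2+|\nu|^2 .
\]
On $\R^n$, $\|\cdot\|_K^2$ is the quadratic form of the infinite-width kernel.

W.h.p.\ $\max_i|\rho_i-1|\le L/\sqrt d$. By Chevet's inequality \cite{Ver}, w.h.p.\ also $\sup_{\|e\|=1}\|Xe\|_q\le C(n^{1/q}+\sqrt d)$ for $q=2,\dots,16$. (For the sphere, normalize the rows of a Gaussian matrix.) Since $n\ge d^8$, H\"older's inequality gives
\begin{equation}\label{eq:crude}
\big|\nu\big(g\,\<e_1,\cdot\>\cdots\<e_j,\cdot\>\big)\big|\le C\sqrt n\,|\nu|\qquad\text{whenever }j\le8,\ \|e_1\|,\dots,\|e_j\|\le1,\ |g|\le1 .
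\end{equation}
In particular, the first three derivatives of $V_\nu$ have operator norm at most $C\sqrt n|\nu|$ on all of $\R^d$.

\paragraph{Spherical harmonics.}
Let $(Y_{ks})_{s\le B_k}$ be orthonormal spherical harmonics of degree $k$. They are eigenfunctions of the nonnegative Laplacian $\cL$ of the unit sphere, with eigenvalue $\lambda_k=k(k+d-2)$. Let $Q_k=B_k^{-1}\big(\sum_sY_{ks}(\xi_i)Y_{ks}(\xi_{i'})\big)_{i,i'\le n}$. We use the following consequence of \cite[Section 7.1 and the appendix]{MZ}: w.h.p.,
\begin{equation}\label{eq:Q}
\|Q_k\|_\op\le Cn/d^k\quad(k\le\ell),\qquad\sup_{k>\ell}\|Q_k-I_n\|_\op\le d^{-c}.
\end{equation}

For $j=0,1,2$ and $w\in\S^{d-1}$, let $h_j(w)=\nu\big(\<w,\cdot\>^j\sigma^{(j)}(\<w,\cdot\>)\big)$ be the $j$-th radial derivative of $V_\nu$. Let $\pi_k$ be the orthonormal polynomials for the law of $z$, and set
\[
g_{jk}(\rho)=\E_z\big[(\rho z)^j\sigma^{(j)}(\rho z)\pi_k(z)\big],\qquad[g]_k^2=B_k^{-1}\sum_s\nu\big(g(\rho)Y_{ks}(\xi)\big)^2 .
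\]
Thus $g_{j0}=\phi_j$. For fixed $k$, the derivatives of $g_{jk}$ grow at most polynomially, uniformly in $d$, and converge to their Gaussian counterparts. By the addition theorem, the degree-$k$ component of $h_j$ has $L^2(w)$ norm $[g_{jk}]_k$. Splitting $\nabla V_\nu$ into tangential and radial parts gives
\begin{equation}\label{eq:K}
\|\nu\|_K^2=K^{\rm tan}(\nu)+K^{\rm rad}(\nu),\qquad K^{\rm tan}(\nu)=\frac1d\sum_k\lambda_k[g_{0k}]_k^2,\qquad K^{\rm rad}(\nu)=\frac1d\sum_k[g_{1k}]_k^2 .
\end{equation}
Moreover, \eqref{eq:Q} and Bessel's inequality give
\begin{equation}\label{eq:sector}
[g]_k^2\le C\Big(1+\frac n{d^k}\Big)\Big(\sum_ia_i^2g(\rho_i)^2+\|u\|_{L^2}^2\,\E g(\rho)^2\Big).
\end{equation}

\paragraph{Concentration.}
Let $A_1,A_2,\dots$ be at most $d^C$ i.i.d.\ positive semidefinite operators on a separable Hilbert space, each of rank at most $d$ and norm at most $b$. Let $\Sigma$ be the mean of their sum. For $0<\eps\le1$, w.h.p.,
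\begin{equation}\label{eq:bern}
\pm\Big(\sum_pA_p-\Sigma\Big)\preceq\eps\Sigma+C\eps^{-1}bL\,I .
\end{equation}
This is the dimension-free Bernstein inequality \cite{Min}, applied after conjugating by the inverse square root of the right-hand side. Finally, for $q\ge2$ and Lipschitz $F$ on $\S^{d-1}$, the log-Sobolev inequality implies \cite{AS}
\begin{equation}\label{eq:poinc}
\|F-\E F\|_q\le C\sqrt{q/d}\;\|\nabla_\S F\|_q .
\end{equation}

\section{Kernel structure and linearization: Proof of Theorem~\ref{thm:upper}(a)}\label{sec:kernel}

Let $\Delta=(\Delta_p^\pm)_{p,\pm}$ with $\Delta_p^\pm=w_p^\pm-w_p$. We equip such arrays with the norm $\|\Delta\|^2=2\alpha^2d\sum_{p,\pm}\|\Delta_p^\pm\|^2$. Single blocks keep their Euclidean norm. Define
\[
\eta=\frac1{2\alpha d\sqrt N},\qquad\beta=\eta n,\qquad J_t^*\nu=\big(\pm\eta\nabla V_\nu(w_p^\pm(t))\big)_{p,\pm},\qquad\Phi^*=J_0^* .
\]
Let $r=y-f_t(X)$. After a linear change of time, gradient flow reads
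\begin{equation}\label{eq:flow}
\dot\Delta=J_t^*r,\qquad\frac{d}{dt}\nu(f_t)=\<J_t^*\nu,\dot\Delta\> .
\end{equation}
We have $\|\Phi^*a\|^2=a^\top K_Na$ for the empirical kernel $K_N$ of \cite{MZ}, and $\nu(f_\NT)=\<\Phi^*\nu,\Phi^*K_N^{-1}y\>$. Since $-\frac d{dt}\|r\|=\|J_t^*r\|^2/\|r\|$, on any interval $[0,T]$ we have the implication
\begin{equation}\label{eq:path}
\|J_t^*r\|\ge c\|r\|\quad\Longrightarrow\quad\|r(t)\|\le e^{-c^2t}\|y\|,\qquad\int_0^T\|\dot\Delta\|\,dt\le\|y\|/c .
\end{equation}
Let $P_\pm$ be the orthogonal projection that keeps the component of each $\Delta_p^\pm$ along $w_p$ and sets the blocks of the other sign to zero. Put $S=P_+-P_-$.

\begin{lem}\label{lem:K}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(i)] For all $\nu\in\cH$ and $a\in\R^n$,
\[
\|\Phi^*\nu\|\le C\|\nu\|_*,\qquad\|a\|_*\le C\|\Phi^*a\|,\qquad\|a\|\le C\|(I-P_+-P_-)\Phi^*a\| .
\]
\item[(ii)] If $|\nu(g)|\le\eps\sqrt n\|\nu\|_*$ for all $\nu$, then $\|g\|_{L^2}\le C\eps\sqrt L+C\|g(X)\|/\sqrt n$.
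\end{enumerate}
\end{lem}

\begin{proof}
(i) The forms $\|(I-P_+-P_-)\Phi^*\nu\|^2$ and $2\|P_\pm\Phi^*\nu\|^2$ are sums over independent neurons, with means $K^{\rm tan}$ and $K^{\rm rad}$. By \eqref{eq:crude}, each summand is at most $Cn|\nu|^2/(Nd)\le Cd^{-7}|\nu|^2$. Hence \eqref{eq:bern} gives
\begin{equation}\label{eq:conc}
\begin{aligned}
\big|\|(I-P_+-P_-)\Phi^*\nu\|^2-K^{\rm tan}(\nu)\big|&\le d^{-2}\big(K^{\rm tan}(\nu)+|\nu|^2\big),\\
\big|2\|P_\pm\Phi^*\nu\|^2-K^{\rm rad}(\nu)\big|&\le d^{-2}\big(K^{\rm rad}(\nu)+|\nu|^2\big).
\end{aligned}
\end{equation}
The sums $d^{-1}\sum_{k>\ell}\lambda_kg_{0k}(\rho)^2$ and $\sum_{k>\ell}g_{1k}(\rho)^2$ are obtained from $\rho^2\E[(1-z^2/d)\sigma'(\rho z)^2]$ and $\E[(\rho z\sigma'(\rho z))^2]$ by removing finitely many terms. They are therefore uniformly Lipschitz near $\rho=1$. Denote their values at $1$ by $v_d$ and $v_d'$. Then $v_d\to v(\sigma)$, and $v_d'$ has a positive limit because $t\sigma'(t)$ is not a polynomial. By \eqref{eq:Q}, the terms $k>\ell$ in \eqref{eq:K} satisfy
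\begin{equation}\label{eq:high}
K^{\rm tan}_{>\ell}(a)=\big(v_d+O(d^{-c})\big)\|a\|^2,\qquad K^{\rm rad}_{>\ell}(a)=d^{-1}\big(v_d'+O(d^{-c})\big)\|a\|^2 .
\end{equation}
Claim (i) follows from \eqref{eq:conc} and \eqref{eq:high}.

(ii) Let $F(x)$ be the map $w\mapsto\sigma'(\<w,x\>)x/\sqrt d$, viewed in $L^2(\S^{d-1};\R^d)$. Put $T_1u=\sqrt n\,\E[uF]$ and $T_2a=\sum_ia_iF(x_i)$, so that $\|\nu\|_K=\|T_1u+T_2a\|$. Apply \eqref{eq:bern} to $F(x_i)\otimes F(x_i)1\{\rho_i\le2\}$. The truncation has an exponentially small effect on the mean, and we get $T_1T_1^*\preceq H:=2T_2T_2^*+CL\,I$.

Given a unit vector $u\in L^2$, let $b=H^{-1}T_1u$ and $a=-2T_2^*b$. Then $T_1u+T_2a=CLb$ and $\frac12\|a\|^2+CL\|b\|^2=\<b,Hb\>\le1$. So $\nu=(a,u)$ has $\|\nu\|_*\le C\sqrt L$ and $\|a\|\le\sqrt2$. Now use $\sqrt n\<u,g\>_{L^2}=\nu(g)-\<a,g(X)\>$.
\end{proof}

\begin{lem}\label{lem:lin}
On the event of Lemma~\ref{lem:K}, suppose that $\int_0^\infty(\|r\|_*+\|\dot\Delta\|)\,dt\le A\sqrt n$, and that $\|(J_t^*-\Phi^*)\nu\|\le\eps\|\nu\|_*$ for all $t,\nu$. Then $f_\NN$ interpolates the data and $\|f_\NN-f_\NT\|_{L^2}\le CA\eps\sqrt L$.
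\end{lem}

\begin{proof}
The first assumption implies that $\Delta$ converges and $r\to0$. Let $a=\int_0^\infty r\,dt$. Integrating the two equations \eqref{eq:flow} gives
\[
\nu(f_\NN-f_\NT)=\<\Phi^*\nu,\Phi^*(a-K_N^{-1}y)\>+O\big(A\eps\sqrt n\|\nu\|_*\big).
\]
The left side vanishes for $\nu\in\R^n$. Choosing $\nu=a-K_N^{-1}y$ shows that $\|\Phi^*(a-K_N^{-1}y)\|\le CA\eps\sqrt n$. So the whole right side is $O(A\eps\sqrt n\|\nu\|_*)$, and Lemma~\ref{lem:K}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
By \eqref{eq:crude}, $\|(J_t^*-\Phi^*)\nu\|\le C\beta|\nu|\,\|\Delta\|/\sqrt n$. Fix a large $C_1$ and let $\beta$ be small. As long as $\|\Delta\|\le C_1\sqrt n$, Lemma~\ref{lem:K} gives $\|J_t^*a\|\ge c\|a\|_*$, with $c$ independent of $C_1$. By \eqref{eq:path}, $\|\Delta\|\le B\sqrt n/c<C_1\sqrt n$, so these bounds hold forever. Apply Lemma~\ref{lem:lin} with $A=C$ and $\eps=C\beta$.
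\end{proof}

\section{Second-order expansion: Proof of Theorem~\ref{thm:upper}(b)}\label{sec:exp}

From now on Assumption~\ref{ass:2} is in force. Replacing $\sigma$ by $-\sigma$ exchanges the two signs in \eqref{eq:net} and leaves $f_t$ unchanged, so we may assume $\chi>0$. By \eqref{eq:psi} and Chebyshev's inequality, w.h.p.,
\begin{equation}\label{eq:lln}
\|\psi(X)\|^2=n\big(1+O(d^{-c})\big),\qquad\|f_*(X)-\psi(X)\|\le d^{-c}\sqrt n .
\end{equation}
Define
\[
\Gamma=\beta\chi,\qquad m(t)=\frac1n\<r(t),\psi(X)\>,\qquad M(t)=\int_0^tm(s)\,ds .
\]
Let $\omega=\Gamma+L$. The symbols $\lesssim$ and $\tO$ hide a factor $C\omega^C$. We assume $\omega\le d^{c_1}$, where $c_1$ is so small that these factors are dominated by the fixed powers of $d$ that appear below. Note that $\beta\lesssim\sqrt d$.

We will show that $\nabla^2V_\nu(w)$ is close to the rank-one matrix $\chi\nu(\psi)ww^\top$. This fails when $\nu$ is adapted to $w$, and the residual does depend on the weights. We therefore first treat a fixed $\nu$, and then show that no $\nu$ can be adapted to more than a few neurons.

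\subsection{A typical neuron}

For $w\in\S^{d-1}$, set
\[
A_w(\nu)=n^{-1/2}\|\nabla V_\nu(w)\|,\qquad H_w(\nu)=n^{-1/2}\big\|\nabla^2V_\nu(w)-\chi\nu(\psi)ww^\top\big\|_\op .
\]
Both are at most $C|\nu|$, by \eqref{eq:crude} and \eqref{eq:lln}.

\begin{lem}\label{lem:mom}
W.h.p.\ over $X$, for every $\nu$ and every fixed $q\ge2$,
\[
\|A_w(\nu)\|_{L^q(w)}\le C_q\,d^{-5/2}\|\nu\|_*,\qquad\|H_w(\nu)\|_{L^q(w)}\le C_q\,\chi L^2d^{-1}\|\nu\|_* .
\]
\end{lem}

\begin{proof}
{\bf Step 1: Reduction to low degrees.} For antisymmetric $\Omega$, let $\partial_\Omega h(w)=\frac d{ds}h(e^{s\Omega}w)|_{s=0}$. Let $\D_ih(w)$ be the supremum of $|\partial_{\Omega_1}\cdots\partial_{\Omega_i}h(w)|$ over matrices of unit Frobenius norm, with $\D_0h=|h|$. We use three facts. First, $|\nabla_\S\D_ih|\le\sqrt2\,\D_{i+1}h$. Second, summing over an orthonormal basis of antisymmetric matrices gives $\|\D_ih\|_2^2\le\<h,\cL^ih\>$. Third, $\D_6h_j\le C\sqrt n|\nu|$ for $j\le2$, by \eqref{eq:crude}. Iterating \eqref{eq:poinc}, we obtain
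\[
d^{-i/2}\|\D_ih_j\|_q\le C_q\sum_{i\le i'\le5}\<h_j,(\cL/d)^{i'}h_j\>^{1/2}+C_qd^{-3}\sqrt n|\nu| .
\]
On functions of $z=\<w,\xi\>$, the operator $\cL/d$ acts as $-(1-z^2/d)\partial_z^2+(1-1/d)z\partial_z$. Consequently $\sum_k(\lambda_k/d)^{i'}g_{jk}(\rho)^2\le C(1+\rho)^C$. By \eqref{eq:sector}, the degrees $k\ge6$ contribute at most $Cd^{-3}\sqrt n|\nu|$ to each term of the sum. Therefore
\begin{equation}\label{eq:mom}
d^{-i/2}\|\D_ih_j\|_q\le C_q\sum_{\min(i,1)\le k\le5}[g_{jk}]_k+C_qd^{-3}\sqrt n|\nu| .
\end{equation}
The same bound holds for $h_j-\E h_j$ with the term $k=0$ omitted.

{\bf Step 2: Terms controlled by the kernel.} By \eqref{eq:K}, $[g_{0k}]_k\le C\|\nu\|_K$ for $k\ge1$, and $[g_{1k}]_k\le\sqrt d\|\nu\|_K$ for $k\ge0$. Since $n\ge d^6$, \eqref{eq:mom} gives
\[
\|\D_1h_0\|_q+\|h_1\|_q\le C_qd^{-5/2}\sqrt n\|\nu\|_*,\qquad\|\D_2h_0\|_q+\|\D_1h_1\|_q\le C_qd^{-2}\sqrt n\|\nu\|_* .
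\]
The first estimate bounds $A_w$. For a unit vector $e\perp w$, let $\partial_e$ denote differentiation along the great circle in direction $e$. Then
\[
e^\top\nabla^2V_\nu e=\partial_e^2h_0+h_1,\qquad e^\top\nabla^2V_\nu w=\partial_eh_1-\partial_eh_0,\qquad w^\top\nabla^2V_\nu w=h_2 .
\]
As $d^{-2}\le C\chi/d$, it only remains to bound $h_2-\chi\nu(\psi)$.

{\bf Step 3: The radial entry.} By \eqref{eq:psi}, its mean is $c_d\nu(\phi_1)=O(\sqrt d\|\nu\|_K)$. In view of \eqref{eq:mom}, we need $[g_{2k}]_k\le C\chi L^2d^{-1}\sqrt n\|\nu\|_*$ for $1\le k\le5$.

Under {\sf (S)}, this follows from \eqref{eq:sector} if $k\ge2$. For $k=1$, we have $g_{01}(1)\to s_1\ne0$, so $[g_{21}]_1\le C[g_{01}]_1\le C\|\nu\|_K$.

Under {\sf (G)}, it follows from \eqref{eq:sector} if $k\ge3$. For $k=2$, we have $g_{02}(1)\to s_2/\sqrt2\ne0$, so $g_{22}$ is a bounded multiple of $g_{02}$ plus a function vanishing at $\rho=1$. Hence $[g_{22}]_2\le C\|\nu\|_K+CLd^{-3/2}\sqrt n|\nu|$. For $k=1$, we have $g_{21}=0$ if $\sigma''$ is even. Otherwise the Wronskian of $g_{01},g_{11}$ at $\rho=1$ tends to
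\[
s_1(s_1+4s_3+s_5)-(s_1+s_3)^2=\cW_1\ne0 .
\]
So $g_{21}$ is a bounded linear combination of $g_{01},g_{11}$ plus a function vanishing to second order at $1$. This gives $[g_{21}]_1\le C\sqrt d\|\nu\|_K+CL^2d^{-3/2}\sqrt n|\nu|$.
\end{proof}

\subsection{Few neurons are atypical}

\begin{lem}\label{lem:few}
Let $e_p(\nu)\ge0$ be the smallest number such that
\[
A_{w_p}(\nu)\le d^{-12/5}\|\nu\|_*+e_p(\nu),\qquad H_{w_p}(\nu)\le\chi d^{-3/4}\|\nu\|_*+e_p(\nu).
\]
W.h.p., $\sum_{p\le N}e_p(\nu)^2\le CdL\|\nu\|_*^2$ simultaneously for all $\nu\in\cH$.
\end{lem}

\begin{proof}
Condition on $X$ and use the Hilbert norm $\|\cdot\|_*$. By a net argument, each of $A_w,H_w$ is within constant factors of a function $F_w(\nu)=\max_{u\in\mathcal U}\<b_{w,u},\nu\>_*$, where $\|b_{w,u}\|_*\le1$ and $|\mathcal U|\le2\cdot9^d$. Let $t_0$ be a small constant multiple of $d^{-12/5}$ or of $\chi d^{-3/4}$, respectively. Since $N\le d^C$, Lemma~\ref{lem:mom} with large $q$ gives $\P_w(F_w(\nu)>t_0)\le N^{-2}$ for each unit $\nu$.

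Fix $t\in[3t_0,1]$ and a unit vector $\nu$. For each $p$ in $\mathcal A=\{p:F_{w_p}(\nu)>t\}$, choose a maximizing vector $b_p=b_{w_p,u_p}$. Start with $\nu'=0$, and add $b_p$ to $\nu'$ whenever some $p\in\mathcal A$ has $\<b_p,\nu'\>_*\le1$. After $j$ steps, $jt\le\|\nu'\|_*\le\sqrt{3j}$. The procedure thus stops within $3/t^2$ steps, with $\|\nu'\|_*\le3/t$. At that point $F_{w_p}(\nu'/\|\nu'\|_*)>t/3\ge t_0$ for all $p\in\mathcal A$.

There are at most $(2N|\mathcal U|)^{3/t^2}$ sequences of pairs $(p,u)$ of this length. Fix one, and condition on the weights that occur in it, which determines $\nu'$. The probability that $s$ of the other neurons have $F_{w_p}(\nu'/\|\nu'\|_*)>t_0$ is at most $N^sN^{-2s}$. Take $s=\lceil Cd/t^2\rceil$ and a union bound. With probability at least $1-e^{-d}$, we get $|\mathcal A|\le Cd/t^2$ for every unit $\nu$. Summing over the $O(L)$ levels $t=3t_02^i$ proves the lemma.
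\end{proof}

\subsection{The Jacobian along the flow}

Everything in this subsection is deterministic on the events above.

\begin{prop}\label{prop:exp}
Let $\|y\|\le B\sqrt n$, and let $T\in(0,\infty]$ be such that
\begin{equation}\label{eq:osc}
\Gamma|M(t)-M(s)|\le\tfrac35\log d\qquad\text{for all }s,t\le T.
\end{equation}
Then, for $t\le T$, $\nu\in\cH$ and $a\in\R^n$,
\begin{equation}\label{eq:exp}
J_t^*\nu=\Phi^*\nu+\frac\Gamma n\,\nu(\psi)\,S\Delta+\cE_t\nu,\qquad\|\cE_t\nu\|\lesssim d^{-3/5}\|\nu\|_*,\qquad\|J_t^*a\|\ge c\|a\| .
\end{equation}
Furthermore, $\int_0^T(\|r\|+\|\dot\Delta\|)\,dt\le C\sqrt n$ and $\int_0^T\|r\|_*\,dt\le C(1+\Gamma)\sqrt n$.
\end{prop}

\begin{proof}
We may assume $\int_0^T(\|r\|_*+\|\dot\Delta\|)\,dt\le\omega^2\sqrt n$. Indeed, the conclusion strictly improves this bound, so by continuity it never fails.

{\bf Step 1: Regular neurons stay close to initialization.} Let $\bar e_p=n^{-1/2}\int_0^Te_p(r)\,dt$. By Lemma~\ref{lem:few} and Minkowski's inequality, $\sum_p\bar e_p^2\lesssim d$. Call $p$ regular if $\bar e_p\le d^{-12/5}$. The number of irregular indices is $\tO(d^{29/5})$.

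By Taylor's formula and \eqref{eq:crude},
\[
\big\|\dot\Delta_p^\pm\mp\Gamma m\,w_pw_p^\top\Delta_p^\pm\big\|\le\frac\beta{\sqrt n}\Big(A_{w_p}(r)+H_{w_p}(r)\|\Delta_p^\pm\|+C\|r\|\,\|\Delta_p^\pm\|^2\Big).
\]
The propagator of the linear part is the identity on $w_p^\perp$ and multiplies $w_p$ by $e^{\pm\Gamma(M(t)-M(s))}$. By \eqref{eq:osc} its norm is at most $d^{3/5}$. For regular $p$, Duhamel's formula shows that $\varrho(t)=\sup_{s\le t}\|\Delta_p^\pm(s)\|$ satisfies
\[
\varrho\lesssim d^{3/5}\big(d^{-19/10}+d^{-3/4}\varrho+d^{1/2}\varrho^2\big).
\]
Since $\varrho$ is continuous and starts at zero, $\varrho\lesssim d^{-13/10}$.

{\bf Step 2: The remainder.} For regular $p$, the corresponding blocks of $\cE_t\nu$ have norm at most
\[
\frac\beta{\sqrt n}\Big(\chi d^{-3/4}\|\nu\|_*+C|\nu|\,\|\Delta_p^\pm\|+e_p(\nu)\Big)\|\Delta_p^\pm\| .
\]
The first two terms contribute $\tO(d^{-3/4}\|\nu\|_*\|\Delta\|/\sqrt n)=\tO(d^{-3/4}\|\nu\|_*)$ to $\|\cE_t\nu\|$. For the others, note that
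\[
2\alpha^2d\,\frac{\beta^2}n=\frac n{2Nd}\le d^{-7}.
\]
So the terms $e_p(\nu)$ contribute $\tO(d^{-6}\|\nu\|_*^2)$ to $\|\cE_t\nu\|^2$.

For irregular $p$, \eqref{eq:crude} gives $\|\Delta_p^\pm\|\le C\beta n^{-1/2}\int_0^T\|r\|\,dt\lesssim\beta$. Each of the three terms that define $\cE_t\nu$ then has blocks of norm $\tO(\beta|\nu|/\sqrt n)$. Altogether, the irregular indices contribute $\tO(d^{29/5-7}|\nu|^2)=\tO(d^{-6/5}|\nu|^2)$ to $\|\cE_t\nu\|^2$. This proves the bound on $\cE_t$.

{\bf Step 3: Path length.} Lemma~\ref{lem:K}(i) and the expansion give
\[
\|a\|_*\le C\|J_t^*a\|+C\Gamma\|a\|\,\|\Delta\|/\sqrt n .
\]
Applying $I-P_+-P_-$ to the expansion removes $S\Delta$, so also $\|a\|\le C\|J_t^*a\|+\tO(d^{-3/5})\|a\|_*$. Together these imply $\|a\|\le C\|J_t^*a\|$. By \eqref{eq:path}, $\int_0^T(\|r\|+\|\dot\Delta\|)\,dt\le C\sqrt n$. The display with $a=r$ now reads $\|r\|_*\le C(1+\Gamma)\|\dot\Delta\|$, which gives the last claim.
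\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Here $\Gamma\le C$. As long as \eqref{eq:osc} holds we have $\int|m|\,dt\le C$, so it holds for $T=\infty$. By \eqref{eq:exp}, Lemma~\ref{lem:lin} applies with $A=C$ and $\eps=C\Gamma+L^Cd^{-3/5}$.
\end{proof}

\section{The radial instability: Proof of Theorem~\ref{thm:lower}}\label{sec:inst}

We first identify the direction $\zeta$ in weight space along which the network memorizes $\psi$.

\begin{lem}\label{lem:flat}
W.h.p.\ there is $\tilde\psi\in\R^n$ with $\|\tilde\psi-\psi(X)\|\le d^{-c}\sqrt n$ and $\|\tilde\psi\|_*\le C\sqrt n$, such that $\zeta=\Phi^*\tilde\psi$ satisfies, for all $a\in\R^n$,
\begin{align}
\<\zeta,\Phi^*a\>&=v_d\<\psi(X),a\>+O\big(d^{-c}\sqrt n\|a\|_*\big),\label{eq:flat1}\\
\<P_\pm\zeta,\Phi^*a\>&=\frac{v_d'}{2d}\<\psi(X),a\>+O\big(d^{-1-c}\sqrt n\|a\|_*\big).\label{eq:flat2}
\end{align}
In particular, $\|\zeta\|^2=n(v_d+O(d^{-c}))$ and $\|P_\pm\zeta\|^2\le Cn/d$.
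\end{lem}

\begin{proof}
Under {\sf (S)}, let $\mathcal P$ be the span of the $Y_{ks}$ with $1\le k\le\ell$. Under {\sf (G)}, let it be the span of $\phi_1$ and of the functions $\rho^{2j}Y_{ks}(\xi)$ with $1\le k\le\ell$ and $j\le2\ell+2$. In both cases $\psi\perp\mathcal P$.

Let $b(x)$ list an orthonormal basis of $\mathcal P$. Orthonormal polynomials in $\rho^2$ of bounded degree have bounded coefficients in the variable $\sqrt d(\rho^2-1)$. The addition theorem therefore gives $\|b(x)\|^2\le Cd^\ell(1+\sqrt d|\rho^2-1|)^C$. By \eqref{eq:bern}, applied after truncating to $|\rho-1|\le L/\sqrt d$, we have $\sum_ib(x_i)b(x_i)^\top\succeq(n/4)I$ w.h.p. Orthogonality gives $\E\|\sum_i\psi(x_i)b(x_i)\|^2\le Cnd^\ell$. So w.h.p.\ the projection of $\psi(X)$ onto $\{g(X):g\in\mathcal P\}$ has squared norm at most $d^\ell L\le d^{-2c}n$. Let $\tilde\psi$ be $\psi(X)$ minus this projection.

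Consider the terms $k\le\ell$ of \eqref{eq:K} for $\nu=\tilde\psi$. The term $k=0$ vanishes under {\sf (G)}, and is $O(1)$ under {\sf (S)} because $\phi_1=O(1/n)$. The terms $1\le k\le\ell$ vanish under {\sf (S)}. Under {\sf (G)}, $g_{jk}$ is within $1/n$, at every $\rho_i$, of its Taylor polynomial of degree $2\ell+2$ in $\rho^2$. These terms are thus $O(1)$ by \eqref{eq:sector}. By Cauchy--Schwarz, the low degrees contribute $O(\|a\|_K)$ to the bilinear forms of $K^{\rm tan}$ and $K^{\rm rad}$ at $(\tilde\psi,a)$. The claims follow by polarizing \eqref{eq:conc} and \eqref{eq:high}.
\end{proof}

Now let $y=f_*(X)$. The definitions give
\begin{equation}\label{eq:tau}
\tau=(1+o(1))\,\frac{v_d\log d}{2\Gamma},
\end{equation}
so $\omega\le d^{c_1}$ if $c_0$ is small. Fix $\delta=d^{-c}$, where $c\le1/10$ is small enough for \eqref{eq:lln} and Lemma~\ref{lem:flat}. Let $T$ be maximal in \eqref{eq:osc}. Steps 1 to 3 take place on $[0,T]$, where Proposition~\ref{prop:exp} gives $\|\Delta\|\le C\sqrt n$ and $\int|m|\,dt\le C$. Define
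\[
\theta(t)=\frac\Gamma{2n}\<\Delta,S\Delta\>,\qquad\text{so that }|\theta|\le C\Gamma .
\]
Inserting \eqref{eq:exp} into \eqref{eq:flow} yields the two identities on which the rest of the proof relies:
\begin{align}
\dot\Delta&=\Phi^*r+\Gamma m\,S\Delta+\tO\big(d^{-3/5}\|r\|_*\big),\label{eq:dyn}\\
\nu(f_t)&=\<\Phi^*\nu,\Delta\>+\theta\,\nu(\psi)+\tO\big(d^{-3/5}\sqrt n\|\nu\|_*\big)\qquad\text{for all }\nu\in\cH.\label{eq:out}
\end{align}

\noindent{\bf Step 1: A conservation law.} Pair \eqref{eq:dyn} with $\zeta$, use \eqref{eq:flat1} and $\|S\zeta\|\le C\sqrt{n/d}$, and integrate. This gives
\begin{equation}\label{eq:mem}
\<\zeta,\Delta\>=n\big(v_dM+\tO(\delta)\big).
\end{equation}
For $\nu=\tilde\psi$, the left side of \eqref{eq:out} is $\<\tilde\psi,y-r\>=n(1-m+O(\delta))$. Therefore
\begin{equation}\label{eq:cons}
m+v_dM+\theta=1+\tO(\delta).
\end{equation}
The three terms are the parts of the target that are unfitted, memorized and learned.

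\medskip\noindent{\bf Step 2: The memorized part is almost nonnegative.} Pair \eqref{eq:dyn} with $\Delta$ and use \eqref{eq:out} with $\nu=r(t)$:
\[
\frac12\frac d{dt}\|\Delta\|^2=\<r,y-r\>+n\theta m+\tO\big(\delta\sqrt n\|r\|_*\big).
\]
By \eqref{eq:lln} and Cauchy--Schwarz, $\<r,y-r\>\le n(m-m^2)+O(\delta\sqrt n\|r\|)$. Substituting $1-m=v_dM+\theta+\tO(\delta)$ and integrating, we find
\begin{equation}\label{eq:vir}
\frac1n\|\Delta\|^2\le v_dM^2+4\int_0^t\theta m\,ds+\tO(\delta).
\end{equation}
Again by \eqref{eq:cons}, $\int_0^t\theta m\,ds=M-\frac12v_dM^2-\int_0^tm^2\,ds+\tO(\delta)$. Hence
\begin{equation}\label{eq:norm}
0\le\frac1n\|\Delta\|^2\le4M+\tO(\delta),
\end{equation}
and in particular $\Gamma M\ge-1$.

\medskip\noindent{\bf Step 3: The instability limits memorization.} Let $Z=\<P_+\zeta,\Delta\>$, so that $|Z|\le Cn/\sqrt d$. By \eqref{eq:dyn} and \eqref{eq:flat2},
\[
\dot Z=\Gamma mZ+\frac{v_d'n}{2d}\,m+\tO\Big(\frac{\delta\sqrt n}d\|r\|_*\Big).
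\]
Here we used $\|P_+\zeta\|d^{-3/5}\le C\delta\sqrt n/d$. Multiply by $e^{-\Gamma M}$, which is bounded by Step 2, and integrate:
\[
e^{-\Gamma M}Z=\frac{v_d'n}{2d\Gamma}\big(1-e^{-\Gamma M}\big)+\tO\Big(\frac{\delta n}d\Big).
\]
Whenever $\Gamma M\ge1$, the right side is at least $cn/(d\Gamma)$. Comparing with the bound on $|Z|$, we conclude that
\begin{equation}\label{eq:M}
-1\le\Gamma M\le\tfrac12\log d+\log(C\omega).
\end{equation}
This strictly improves \eqref{eq:osc}. So $T=\infty$, and the flow converges to an interpolator.

\medskip\noindent{\bf Step 4: Proof of (a).} All quantities are now evaluated at $t=\infty$, where $m=0$. For $\nu=(0,\psi)$, \eqref{eq:blind} and \eqref{eq:psi} give $\|\Phi^*\nu\|=\|\nu\|_K=O(n^{-1/2})$. Since $\|\Phi^*K_N^{-1}y\|\le C\sqrt n$, it follows that $\<\psi,f_\NT\>_{L^2}=o(1)$. Thus $R_\NT\ge1-o(1)$, whatever the value of $\tau$.

Let $\tau\le1$, so that $cL\le\Gamma\le d^{c_1}$. By \eqref{eq:tau} and \eqref{eq:M}, $v_dM\le\tau+o(1)$ and $|M|\le C\tau$. From \eqref{eq:out} and \eqref{eq:cons},
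\[
\<\psi,f_\NN\>_{L^2}=\theta+o(1)=1-v_dM+o(1)\ge1-\tau-o(1).
\]
This proves the lower bound on $\|f_\NN-f_\NT\|_{L^2}$.

For the test error, let $g=f_\NN-\theta\psi$. By \eqref{eq:out} and \eqref{eq:norm}, $|\nu(g)|\le C(\tau+\tO(\delta))^{1/2}\sqrt n\|\nu\|_*$ for all $\nu$. We also have $|1-\theta|\le C\tau+\tO(\delta)$. Since $f_\NN(X)=y$, the same bound holds for $\|g(X)\|/\sqrt n$. Lemma~\ref{lem:K}(ii) gives $\|g\|_{L^2}^2\le C\tau L+o(1)$, and therefore $R_\NN\le C\tau L+o(1)$.

\medskip\noindent{\bf Step 5: Proof of (b).} Let $U(t)=\|\Delta-M\zeta\|^2/n$. By \eqref{eq:mem}, $U=\|\Delta\|^2/n-v_dM^2+\tO(\delta)$. Moreover, $\|S\Delta\|^2/n\le2U+C/d$, so $|\theta|\le\Gamma U+\tO(\delta)$. Thus \eqref{eq:vir} implies
\[
U(t)\le4\Gamma\int_0^t|m|U\,ds+\tO(\delta),
\]
and Gronwall's lemma gives $U\lesssim\delta e^{C\Gamma}$. If $\tau$ exceeds a large constant, then $e^{C\Gamma}\le\delta^{-1/2}$ by \eqref{eq:tau}. In that case \eqref{eq:exp} gives $\|(J_t^*-\Phi^*)\nu\|\lesssim\delta^{1/4}\|\nu\|_*$ for all $t$, and Lemma~\ref{lem:lin} completes the proof. \qed

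\section{Conclusions}

The linear model studied in \cite{MZ} needs only $Nd\gg n$ to reach its infinite-width limit. We have shown that the network may need $n^{2-\eps}$ neurons to be described by that model, and we have located the critical width in two settings. Three points follow.
\begin{enumerate}
\item Invertibility of the tangent kernel and small weight displacements do not determine the predictor. The curvature of the network along functions that the kernel cannot see also matters.
\item Gaussian and spherical covariates are not interchangeable here. Fluctuations of relative size $d^{-1/2}$ in the norm of the input create such a function for common activations.
\item Self-induced regularization competes with this second-order learning. It sets the time available to the instability, and so enters the formula for $N_\star$.
\end{enumerate}

The lower bound uses the unit-norm initialization of \cite{MZ,BMR}, and we make no claim for Gaussian initial weights. We have not optimized the condition $\kappa>9$. We also have not determined the exact constant at the transition, or the behavior for $\tau<d^{-c_0}$.

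\appendix

\section{Activations satisfying Assumption~\ref{ass:2}}\label{app}

Let $\varphi$ be the standard Gaussian density.

\paragraph{Condition {\sf (G)}.}
Put $\Lambda(\rho)=\E\sigma(\rho G)$ and $k(\rho)=\rho\Lambda''(\rho)/\Lambda'(\rho)$. Integration by parts gives $s_2=\Lambda'(1)$ and $\cW_2=s_2^2k'(1)$.

Suppose that $\sigma''=e^{-F}$ with $F$ even and strictly convex. This covers softplus and the smoothed ReLU $\sigma(t)=\E(t+G)_+$. Then $\Lambda'(\rho)=\int\sigma''(t)\varphi(t/\rho)\,dt>0$, and $k(\rho)$ is the second moment of the density proportional to $e^{-F(\rho t)}\varphi(t)$. Under this density at $\rho=1$, we have $k'(1)=-{\rm Cov}(t^2,tF'(t))$. This is negative, since both functions increase with $|t|$.

For GELU, $\sigma(t)=t\,\P(G\le t)$, the function $\sigma''$ is even and $\Lambda(\rho)=\rho^2/\sqrt{2\pi(1+\rho^2)}$. Hence $s_2>0$ and $k'(1)=-11/18$.

For $\sigma(t)=\E(t+b+G)_+$, each $s_j$ is an analytic function of $b$ that is not identically zero. At $b=0$ we have $\cW_2=-s_2^2/2$ and $\partial_b\cW_1=-s_2/8$. So, for all but countably many offsets $b$, condition {\sf (G)} holds and every Hermite coefficient is nonzero.

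\paragraph{Condition {\sf (S)}.}
The density of $z$ is proportional to $(1-t^2/d)_+^{(d-3)/2}$. In the logarithm of its ratio to $\varphi$, the coefficient of $d^{-j}$ is a polynomial of degree $2j+2$, for $j\ge1$. The density therefore equals $\varphi\sum_{j\le\ell}d^{-j}P_j+O(d^{-\ell-1})$ in $L^1(|t|\,dt)$, where $P_j$ is a polynomial of degree exactly $4j$. Integrating by parts,
\[
\E[z\sigma'(z)]=\sum_{j=0}^\ell d^{-j}\int\sigma\tilde P_j\varphi\,dt+O(d^{-\ell-1}),\qquad\deg\tilde P_j=4j+2 .
\]
The numbers $s_1$ and $s_4$ are integrals of the same form, with polynomials of degrees $1$ and $4$. All these degrees are distinct, so the $\ell+3$ functionals are linearly independent on smooth functions supported in $[-1,1]$. By adding such a function to $\sigma$, we can make the $\ell+1$ integrals in the sum vanish and arrange $s_1=s_4=1$. Since $n\le d^{\ell+1}$, condition {\sf (S)} follows.

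\end{document}
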